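# Feedback Nash equilibria of bang–bang differential games: the induced game, loss of derivatives and vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider nonzero-sum differential games that are affine in the controls, with polyhedral control sets, any number of players and any state dimension. Second order conditions in a finite sequential game of switching times, together with a strict bang–bang property, yield a feedback Nash equilibrium near a given trajectory. We then study games with bounded smooth data that have a *regular* equilibrium on the whole space. This means that one player switches at a time, on $s$ separated and transversally crossed surfaces $t=\theta_k(x)$, and that a uniform strict minimum condition holds. Such an equilibrium persists under perturbations of the data that are small in $C^{s+1}$, and in general not under perturbations small in $C^s$. Our main theorem states that it is selected by noise: all Markov equilibria of the game with viscosity $\varepsilon$ converge to it, and their values converge at the rate $O(\varepsilon)$.

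**Keywords:** bang–bang control, differential games, feedback Nash equilibrium, induced problem, Hamilton–Jacobi systems, vanishing viscosity.

## 1. Introduction

This paper deals with noncooperative games in which the dynamics and running costs are affine in the controls. For a single player, the local theory of bang–bang solutions is finite-dimensional. Agrachev, Stefani, Zezza (2002) derived strong optimality from second order conditions on the switching times. Osmolovskii, Maurer (2005) identified the Hessian of this *induced problem* with the quadratic form of Milyutin, Osmolovskii (1998). The geometric counterpart is a field of extremals that crosses its switching surfaces transversally; see Noble, Schättler (2002). We ask what this reduction gives when the switching times belong to different players.

Feedback equilibria are governed by a system of Hamilton–Jacobi equations (Case, 1969; Starr, Ho, 1969), for which there is no general theory. For strictly convex control costs, Bressan, Shen (2004a) obtained equilibria in dimension one under a hyperbolicity assumption and for data of small variation. In higher dimensions the system is generically not hyperbolic, and its Cauchy problem is ill posed; see Bressan, Shen (2004b) and Bressan (2011).

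Olsder (2001) computed bang–bang feedback equilibria in examples, and the backward construction of switching surfaces is classical. Cardaliaguet, Plaskacz (2003) treated a bang–bang game on the line, whose payoff Cardaliaguet (2007) showed to be unstable. Noise restores existence (Mannucci, 2004; Hamadène, Mu, 2014), but these existence results do not describe the limit of small noise.

We show that regular bang–bang games are well posed. In the induced game a player anticipates the later switching times. Each switching can therefore cost one derivative, but there are only finitely many switchings. The same triangular structure controls the limit of vanishing noise. To our knowledge, this limit has not previously been established for an open set of nonlinear nonzero-sum games in more than one state dimension.

The proof combines an accurate approximate solution with a stability estimate, a scheme used for viscous shocks by Goodman, Xin (1992). Small noise expansions for one player go back to Fleming (1971). Two difficulties are particular to our setting: the Hamiltonians of the system are discontinuous, and the boundary layers degenerate where $\nabla\theta_k=0$.

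Section 2 introduces the games and Section 3 states the results. The deterministic theorems are proved in Section 4 and the theorem on noise in Section 5. The theorems do not cover endpoint constraints, singular arcs or simultaneous switchings of several players. The global results assume one switching pattern on the whole space.

## 2. Bang–bang differential games

### 2.1. The main game

Let $Q=[0,T]\times\mathbb R^n$ and $U=U_1\times\dots\times U_N$, where the $U_i$ are compact convex polyhedra. Player $i$ chooses $u_i\in U_i$ and minimizes $J_i$, where

$$\dot x=f(t,x,u),\qquad J_i=g_i(x(T))+\int_{t_0}^T\ell_i(t,x,u)\,dt. \tag{1}$$

The functions $f,\ell_i$ are affine in $u$. We call their coefficients and the functions $g_i$ the *data*. The space $C_b^p$ consists of functions with bounded continuous derivatives up to order $p$. Put

$$H_i(\psi,u)=\psi\cdot f(t,x,u)+\ell_i(t,x,u).$$

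We write $(v,u_{-i})$ for the vector $u$ with $u_i$ replaced by $v$. Since $H_i$ is affine in $u$, the effect of this replacement on $H_i$ does not depend on $u_{-i}$.

For a Borel feedback $\mathbf u:Q\to U$, let $K_j(t,x)$ be the convex hull of the limit values of $\mathbf u_j$ at $(t,x)$. A trajectory $(x(\cdot),u(\cdot))$ of (1) is a *play* if $u_j(t)\in K_j(t,x(t))$ a.e. for all $j$. It is a *deviation of player $i$* if this holds for all $j\ne i$. In particular, a deviation may slide along a discontinuity of the feedback.

**DEFINITION 2.1** *The feedback $\mathbf u$ is a Nash equilibrium with value $V=(V_1,\dots,V_N)$ if, from every $(t_0,x_0)\in Q$, every play has the costs $V(t_0,x_0)$ and every deviation of player $i$ has $J_i\ge V_i(t_0,x_0)$. An equilibrium in a subset of $Q$ is defined using only trajectories that stay in that subset.*

### 2.2. Bang–bang fields

A *pattern* is a sequence $u^0,\dots,u^s$ of vertices of $U$ such that $u^{k-1}$ and $u^k$ differ in the component of exactly one player $i(k)$. Set

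$$f^k=f(\cdot,u^k),\qquad \ell^k=(\ell_i(\cdot,u^k))_i,\qquad X_k=\partial_t+f^k\cdot\nabla .$$

A *field* with this pattern consists of functions $\theta_1,\dots,\theta_s\in C_b^1(\mathbb R^n)$ with the following properties. Put $\theta_0=0$, $\theta_{s+1}=T$, $r_k=t-\theta_k(x)$ and $\Sigma_k=\{r_k=0\}$. Then, for some $\delta>0$,

$$\theta_{k+1}-\theta_k\ge\delta\quad(0\le k\le s),\qquad X_{k-1}r_k,\ X_kr_k\ge\delta\ \text{ on }\Sigma_k\quad(1\le k\le s). \tag{2}$$

The feedback of the field equals $u^k$ for $\theta_k\le t<\theta_{k+1}$, and $u^s$ at $t=T$.

Every integral curve of $X_{k-1}$ meets $\Sigma_k$ exactly once. Hence the equations

$$X_kV^k+\ell^k=0,\qquad V^s(T,\cdot)=g,\qquad V^{k-1}=V^k\ \text{ on }\Sigma_k \tag{3}$$

define $V^s,\dots,V^0$ on all of $Q$. The *value* $V$ of the field equals $V^k$ on $G_k=\{\theta_k\le t\le\theta_{k+1}\}$.

For a function $W$ and a vertex $v\ne u_i^k$ of $U_i$, define the *gap*

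$$\Gamma^k_{i,v}[W]=H_i(\nabla W,(v,u^k_{-i}))-H_i(\nabla W,u^k).$$

Let $d^k_{i,v}$ be the least of the following numbers: $1$; the number $t-\theta_k$, if $(v,u^k_{-i})=u^{k-1}$; and the number $\theta_{k+1}-t$, if $(v,u^k_{-i})=u^{k+1}$.

**DEFINITION 2.2** *A field satisfies Condition $\mathcal A$ if $\Gamma^k_{i,v}[V_i^k]\ge0$ on $G_k$ for all $k,i,v$. It is regular if, for some $\delta>0$,*

$$\Gamma^k_{i,v}[V_i^k]\ge\delta\, d^k_{i,v}\quad\text{on }G_k\quad\text{for all }k,i,v. \tag{4}$$

### 2.3. The induced game

In the *induced game* the players $i(1),\dots,i(s)$ choose the switching times one after another, each knowing the current state. We solve it locally by backward induction.

Start with the cost $V^s$ of using $u^s$ until time $T$. Let $x^{k-1}(\tau;t,x)$ be the flow of $f^{k-1}$. Given $V^k$, the cost of making the $k$-th switching at time $\tau$ is

$$\Phi^k(\tau;t,x)=\int_t^\tau\ell^{k-1}\big(t',x^{k-1}(t';t,x)\big)\,dt'+V^k\big(\tau,x^{k-1}(\tau;t,x)\big).$$

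Player $j=i(k)$ chooses a local minimizer $\tau_k(t,x)$ of $\Phi^k_j$, and then

$$V^{k-1}(t,x)=\Phi^k(\tau_k(t,x);t,x). \tag{5}$$

Introduce the switching functions

$$\sigma_k[W]=H_j(\nabla W,u^{k-1})-H_j(\nabla W,u^k),\qquad \gamma_k^+=\sigma_k[V_j^k],\qquad \gamma_k^-=\sigma_k[V_j^{k-1}].$$

Along the flow $x^{k-1}$ we have $\partial_\tau\Phi_j^k=\gamma_k^+$ and $\partial_\tau^2\Phi_j^k=X_{k-1}\gamma_k^+$.

Let $\hat x$ be a trajectory with the given pattern and switching times $0<\hat\tau_1<\dots<\hat\tau_s<T$. Put $p_k=(\hat\tau_k,\hat x(\hat\tau_k))$.

**DEFINITION 2.3** *The trajectory $\hat x$ satisfies Condition $\mathcal B$ if:*

*(a) successively for $k=s,\dots,1$, one has $\gamma_k^+(p_k)=0$ and $X_{k-1}\gamma_k^+(p_k)>0$, so that $\tau_k$ and $V^{k-1}$ are defined near the preceding arc;*

*(b) $X_k\gamma_k^+(p_k)>0$ for $k=1,\dots,s$;*

*(c) the gaps $\Gamma^k_{i,v}[V^k_i]$ are positive on the closed arc with control $u^k$, except for the gap $\gamma_k^+$ at $p_k$ and the gap $-\gamma_{k+1}^-$ at $p_{k+1}$.*

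For $N=1$, the numbers $X_{k-1}\gamma^+_k(p_k)$ are the pivots of the Hessian of the induced problem. Conditions (b) and (c) then correspond to the condition $D^k(H)>0$ and the strict bang–bang property in Osmolovskii, Maurer (2005).

### 2.4. The game with noise

Replace the dynamics by $dx=f\,dt+\sqrt{2\varepsilon}\,dB$, where $B$ is a standard Brownian motion in $\mathbb R^n$, and take expected costs. A *Markov equilibrium* is a Borel feedback $\mathbf u^\varepsilon$ such that no player gains, from any initial point, by changing to another Borel feedback. The following facts are standard.

**PROPOSITION 2.1** *For data in $C_b^\infty$ and $\varepsilon>0$, Markov equilibria exist. They are exactly the feedbacks for which there is a bounded $V^\varepsilon$, belonging to $W^{1,2}_{p,\rm loc}$ for all $p<\infty$, with $V^\varepsilon(T,\cdot)=g$ and, almost everywhere,*

$$\partial_tV_i^\varepsilon+\varepsilon\Delta V_i^\varepsilon+H_i(\nabla V_i^\varepsilon,\mathbf u^\varepsilon)=0,\qquad \mathbf u_i^\varepsilon\in\operatorname*{Arg\,min}_{v\in U_i}H_i(\nabla V_i^\varepsilon,(v,\mathbf u^\varepsilon_{-i})). \tag{6}$$

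*Proof.* The expected costs of any Borel feedback solve the linear equations in (6). If the minimum condition holds, the Itô–Krylov formula excludes profitable deviations (Krylov, 1980). Conversely, replacing $\mathbf u_i^\varepsilon$ by a Borel minimizer does not increase the cost, by the maximum principle. At an equilibrium the two costs coincide, and subtracting their equations gives the minimum condition.

For existence, let player $i$ minimize $H_i+\nu|u_i|^2$ with $\nu>0$. The resulting system has a nonlinearity that is locally Lipschitz and of linear growth in the gradients, so it is globally solvable. Its drift is bounded uniformly in $\nu$. Along a sequence $\nu\to0$, the gradients therefore converge locally uniformly and the controls converge weakly$^*$. Both relations in (6) hold in the limit because $H_i$ is affine in $u$. ■

## 3. Main results

### 3.1. The main game and the induced game

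**THEOREM 3.1** *Let the data be $C^{s+1}$ and let $\hat x$ satisfy Condition $\mathcal B$. Consider the feedback that switches from $u^{k-1}$ to $u^k$ on the surface $\{\gamma_k^+=0\}$ near $p_k$. It is a Nash equilibrium in a neighbourhood of the graph of $\hat x$, and $\hat x$ is one of its plays.*

**THEOREM 3.2** *Let the data be $C_b^{s+1}$. A field is a Nash equilibrium if and only if it satisfies Condition $\mathcal A$. If the field is regular, then every play starting at $t=0$ satisfies Condition $\mathcal B$.*

Accordingly, we call a regular field a *regular equilibrium*.

### 3.2. Well-posedness and the loss of derivatives

**THEOREM 3.3** *Let a game with data in $C_b^\infty$ have a regular equilibrium with $s$ switchings. There are $\eta_0,\rho,C>0$ with the following property. If the data are changed by $\eta\le\eta_0$ in the norm of $C_b^{s+1}$, then the new game has a regular equilibrium with the same pattern, and*

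$$\|\bar\theta_k-\theta_k\|_{C_b^k}\le C\eta,\qquad\|\bar V^k-V^k\|_{C_b^{k+1}}\le C\eta. \tag{7}$$

*It is the only equilibrium among the fields with this pattern that satisfy $|\bar\theta_k-\theta_k|\le\rho$ for all $k$.*

**THEOREM 3.4** *For every $s\ge1$ there is a game with $n=1$, $N=2$, data in $C_b^\infty$ and a regular equilibrium $\theta_k\equiv k$, $1\le k\le s$, with the following properties.*

*(a) There are smooth changes of $g$, arbitrarily small in $C_b^s$, after which no field with the same pattern and $|\bar\theta_k-k|<1/2$ for all $k$ is an equilibrium.*

*(b) Let $\hat x$ be a play starting at $t=0$. There is a smooth change of $g$ whose derivatives of order at most $s-1$ vanish at $\hat x(T)$, such that the new game has a regular equilibrium of which $\hat x$ is not a play.*

By (b), plays of regular equilibria cannot be characterized by derivatives of the data along the trajectory up to an order independent of $s$. For one player, in contrast, the sufficient conditions involve two derivatives for every $s$.

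### 3.3. Vanishing noise

Our principal result is the next theorem.

**THEOREM 3.5** *Let a game with data in $C_b^\infty$ have a regular equilibrium with feedback $\mathbf u$ and value $V$. There are $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every Markov equilibrium of the game with noise satisfies*

$$\sup_Q|V^\varepsilon-V|\le C\varepsilon,\qquad \mathbf u^\varepsilon=\mathbf u\ \text{ a.e. outside }\bigcup_{k=1}^s\{|t-\theta_k(x)|\le C\varepsilon\}.$$

*Moreover, for every $M$ and all sufficiently small $\varepsilon$, there is a smooth field $\theta^\varepsilon$ whose feedback agrees a.e. with every Markov equilibrium outside the strips $|t-\theta^\varepsilon_k(x)|\le C_M\varepsilon^M$. The values of any two Markov equilibria differ by at most $C_M\varepsilon^M$.*

Together with Proposition 2.1, this shows that a game with data in $C_b^\infty$ has at most one regular equilibrium, whatever the pattern. We do not claim exact uniqueness for fixed $\varepsilon>0$.

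The hypothesis holds on a nonempty open set of costs for any given dynamics.

**COROLLARY 3.1** *Let $f\in C_b^\infty$ be arbitrary, let $g=0$, and let the smooth costs $\ell_i$ be independent of $x$. Suppose that the minimizer of each $\ell_i$ over $U_i$ is unique except at finitely many times in $(0,T)$. Suppose that these times, $s$ in all, are distinct for distinct players. Suppose also that at each of them exactly two vertices minimize, and the difference of their costs has a simple zero. Then Theorem 3.5 applies to all games with $C_b^\infty$ data in a $C_b^{s+1}$-neighbourhood of this game.*

Indeed, the exceptional times form a regular field with constant $\theta_k$, and Theorem 3.3 applies.

**EXAMPLE 3.1** The deterministic game may have many other equilibria, so Theorem 3.5 makes a real selection. Let $\dot x=u_1+u_2$, $U_i=[0,1]$, $\ell_i=u_i-3u_{3-i}$ and $g=0$. The regular equilibrium is $\mathbf u=0$.

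For $0<\tau\le T$, put instead $\mathbf u=(1,1)$ on the triangle $\{3t-\tau<x\le2t\}$ and $\mathbf u=0$ elsewhere. Let

$$V_1=V_2=\min\{0,\max\{x-2\tau,\ 6t-2x-2\tau\}\}.$$

Along a deviation of player $i$, the quantity $dV_i/dt+\ell_i$ equals $1-u_i$ inside the triangle, and $2u_i$ or $u_i$ in the other regions where $V_i$ is affine. It vanishes at almost all times spent on the interfaces. Thus it is nonnegative along deviations and zero along plays. Each $\tau$ gives a Nash equilibrium with a different Lipschitz value, and none of these is a limit of equilibria with noise.

## 4. Proofs for the deterministic game

### 4.1. Jump relations and verification

Let $r$ be a $C^1$ defining function of $\Sigma_k$, and put $c(u)=\partial_tr+f(\cdot,u)\cdot\nabla r$. Assume that $c^-=c(u^{k-1})$ and $c^+=c(u^k)$ are positive. Write $V^-=V^{k-1}$, $V^+=V^k$, $j=i(k)$ and

$$E_i^\pm(u)=\partial_tV_i^\pm+H_i(\nabla V_i^\pm,u).$$

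On $\Sigma_k$ we have $dV_i^+-dV_i^-=\lambda_i\,dr$ for some $\lambda_i$, and so $E_i^+(u)-E_i^-(u)=\lambda_ic(u)$. By (3), $E_i^-(u^{k-1})=E_i^+(u^k)=0$. Therefore

$$E_i^+(u^{k-1})=\lambda_ic^-,\quad E_i^-(u^k)=-\lambda_ic^+,\quad \gamma_k^+=\lambda_jc^-,\quad\gamma_k^-=\lambda_jc^+\quad\text{on }\Sigma_k. \tag{8}$$

**LEMMA 4.1** *If all gaps are nonnegative in the corresponding closed regions, then the feedback is a Nash equilibrium.*

*Proof.* Along a deviation of player $i$, put $e=dV_i/dt+\ell_i$. In the interior of each region $e\ge0$, because $H_i$ is affine in $u_i$.

At almost every time spent on $\Sigma_k$, we have $c(u(t))=0$ and $e=E_i^+(u(t))=E_i^-(u(t))$. If $i=j$, then $u_{-i}(t)=u^k_{-i}$, and so $E_i^+(u(t))\ge0$.

If $i\ne j$, then $u_{-i}(t)=u^*_{-i}$, where $u^*=(1-\beta)u^{k-1}+\beta u^k$ and $0\le\beta\le1$. The gap inequalities on both sides and (8) give

$$e\ge\max\{E_i^+(u^*),E_i^-(u^*)\}=\max\{(1-\beta)\lambda_ic^-,\,-\beta\lambda_ic^+\}\ge0 .$$

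Integration yields $J_i\ge V_i$. A play spends zero time on $\Sigma_k$, since $c(u^*)>0$. Along a play, therefore, $e=0$ a.e. ■

We also use the envelope identity. If $\gamma_k^+=0$ on $\Sigma_k$, then (5) gives

$$\nabla V_j^{k-1}(t,x)=(\nabla_x\Phi^k_j)(\tau_k(t,x);t,x). \tag{9}$$

Thus the switching player loses no derivative.

### 4.2. Proof of Theorem 3.1

We have $V^s\in C^{s+1}$. If $V^k\in C^{k+1}$, then (a) and the implicit function theorem give $\tau_k,V^{k-1}\in C^k$. By (9) and the transport equation, $V_j^{k-1}\in C^{k+1}$.

Near $p_k$, take $r=\gamma_k^+$ and $\Sigma_k=\{r=0\}$. Then $c^\pm>0$ by (a) and (b), and (3) holds. By (8), $\lambda_j=0$ and $\gamma_k^-=0$ on $\Sigma_k$.

Along the two arcs meeting at $p_k$, the covectors $\nabla V_j^\pm$ solve the respective adjoint equations, and they agree at $p_k$. Thus $X_{k-1}\gamma_k^-$ and $X_k\gamma_k^+$ are the derivatives, at the same point, of the function $H_j(\cdot,u^{k-1})-H_j(\cdot,u^k)$ along the Hamiltonian flows of its two terms. They differ by the Poisson bracket of this function with itself. Hence

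$$X_{k-1}\gamma_k^-(p_k)=X_k\gamma_k^+(p_k)>0 .$$

It follows that $\gamma_k^-$ and $\gamma_k^+$ have the same sign near $p_k$. So the two exceptional gaps in (c) are nonnegative on their respective sides of $\Sigma_k$. All the remaining gap inequalities hold in a thin tube, by continuity. Lemma 4.1 applies in that tube. ■

### 4.3. Proof of Theorem 3.2

Sufficiency of Condition $\mathcal A$ is Lemma 4.1. For necessity, start at an interior point of $G_k$. Let player $i$ use $v$ for a short time $h$ and then follow the feedback. The cost is $V_i+h\Gamma^k_{i,v}[V^k_i]+o(h)$, so the gap is nonnegative.

Condition $\mathcal A$ gives $\gamma_k^-\le0\le\gamma_k^+$ on $\Sigma_k$. By (8),

$$\gamma_k^+=\gamma_k^-=0,\qquad dV_j^{k-1}=dV_j^k\qquad\text{on }\Sigma_k. \tag{10}$$

Now let the field be regular, and suppose inductively that $V^k\in C_b^{k+1}$. By (4) and (10), $\partial_t\gamma_k^+\ge\delta$ on $\Sigma_k$. Hence $\theta_k$ and $V^{k-1}$ belong to $C_b^k$. By (9), $\gamma_k^-$ is also $C^1$, and (4) gives

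$$\partial_t\gamma_k^\pm\ge\delta\quad\text{on }\Sigma_k. \tag{11}$$

On $\Sigma_k$ we have $d\gamma_k^+=(\partial_t\gamma_k^+)\,dr_k$. So (2), (10) and (11) imply (a) and (b), with $\tau_k$ equal to the crossing time. Condition (c) follows from (4). ■

The same induction shows that a regular field is of class $C_b^\infty$ whenever the data are.

### 4.4. Proof of Theorem 3.3

Choose $\rho$ so small that the strips $|r_k|\le\rho$ are uniformly separated from each other and from $t=0,T$, and that $\partial_t\gamma_k^\pm\ge\delta/2$ in them. The unperturbed objects are smooth. Hence flows, compositions and uniformly nondegenerate implicit functions change by $O(\eta)$ in $C_b^p$, $p\ge1$, when their ingredients do. In particular, (7) holds for $V^s$.

Suppose that (7) holds for $V^k$. Then $\bar\gamma_k^+-\gamma_k^+=O(\eta)$ in $C_b^k$. The zero set of $\bar\gamma_k^+$ in the strip is therefore a single graph $\bar\theta_k$. It satisfies (7), and it satisfies (2) with a smaller $\delta$. The crossing time changes by $O(\eta)$ in $C_b^k$, and by (5) so does $V^{k-1}$. This completes the induction.

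All gaps now change by $O(\eta)$ uniformly. The functions $\bar\gamma_k^\pm$ vanish on $\bar\Sigma_k$ by (8). They are $C_b^1$-close to $\gamma_k^\pm$, where (9) is used for the minus sign. Hence (4) persists with a smaller constant. Uniqueness follows from (10) by descending induction. ■

### 4.5. Proof of Theorem 3.4

Take $T=s+1$, $U_i=[0,1]$, $g=0$ and

$$\dot x=u_1+u_2,\qquad \ell_i=\varphi_i(t)u_i+u_{3-i}.$$

Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. Choose a smooth $\varphi_i$ that vanishes only at those $k\in\{1,\dots,s\}$ with $i(k)=i$, and equals $\pm(t-k)$ for $|t-k|\le1/2$. Then $\theta_k\equiv k$ is a regular field, and its values $V^k$ depend only on $t$. With $e_k=f^k-f^{k-1}=\pm1$, we have $\varphi_{i(k)}=-e_k(t-k)$ near $k$.

Fix a play $\hat x$, and let $\hat x^k(t)$ be the affine extension of its arc with control $u^k$. Replace $g_{i(s)}$ by $P(x-\hat x(T))$, where $P$ is smooth and compactly supported. Consider any equilibrium field of the new game with the same pattern and $|\bar\theta_k-k|<1/2$. By (3),

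$$\bar V_i^k=V_i^k(t)+P_i^k(y),\qquad y=x-\hat x^k(t).$$

Let $j=i(k)$ and $i=3-j$. By (10), the curve $\bar\Sigma_k$ is given by $t-k=e_k(P_j^k)'(y)$. On it, the variable $y^-=x-\hat x^{k-1}(t)$ and the matching conditions in (3) are

$$y^-=y+(P_j^k)'(y),\quad P_j^{k-1}(y^-)=P_j^k(y)+\tfrac12(P_j^k)'(y)^2,\quad P_i^{k-1}(y^-)=P_i^k(y)-(P_j^k)'(y). \tag{12}$$

By (2), both $y$ and $y^-$ have positive derivative with respect to $x$ along $\bar\Sigma_k$. Hence

$$1+(P_j^k)''>0, \tag{13}$$

and all $P_i^k$ are smooth, by induction.

Suppose that $P_j^k=\alpha y^p+O(y^{p+1})$ and $P_i^k=O(y^p)$, with $p\ge3$. Then (12) gives

$$P_i^{k-1}=-p\alpha y^{p-1}+O(y^p),\qquad P_j^{k-1}=O(y^p).$$

For $p=2$ the same holds with leading coefficient $-2\alpha/(1+2\alpha)$. Since $i=i(k-1)$, this step can be iterated.

Let $\chi$ be a smooth cutoff equal to $1$ near $0$. For (a), take

$$P(y)=2(-1)^s\chi(y/\rho)\,y^{s+1}/(s+1)! .$$

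Its $C_b^s$ norm is $O(\rho)$. After $s-1$ steps we obtain $P^1_{i(1)}=-y^2+O(y^3)$, which contradicts (13).

For (b), take $P=\alpha y^s\chi(y)$ with $\alpha\ne0$ small. Theorem 3.3 provides a regular equilibrium. After $s-1$ steps we obtain $(P^1_{i(1)})'(0)\ne0$. Hence $(1,\hat x(1))\notin\bar\Sigma_1$, and $\hat x$ is not a play. ■

## 5. Proof of the theorem on vanishing noise

Fix an integer $m\ge1$, to be chosen at the end. Constants may depend on $m$, but not on $\varepsilon$. Extend the data to $t>T$ within the class $C_b^\infty$. We construct an approximate solution using the operators

$$L_k=X_k+\varepsilon\Delta+\varepsilon^{m+1}\partial_t^2 .$$

The last term is auxiliary. It keeps the width of the layers positive.

A *smooth family* is a function of class $C_b^\infty$ in all its variables, including $\varepsilon\in[0,\varepsilon_0]$. A function is *negligible* if it and all its derivatives in $(t,x)$ are $O(\varepsilon^L)$ for every $L$. Formal series in $\varepsilon$ are summed by Borel's cutoff construction.

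### 5.1. The layer at one switching surface

Let $\theta$ be a smooth family equal to $\theta_k$ at $\varepsilon=0$. Use the coordinates $r=t-\theta(x)$ and $x$, and write $\nabla',\Delta'$ for derivatives at fixed $r$. With $b=\nabla\theta$, we have $\nabla=\nabla'-b\,\partial_r$ and

$$L_k=c\,\partial_r+f^k\cdot\nabla'+\varepsilon\big(a\,\partial_r^2-2b\cdot\nabla'\partial_r+\Delta'\big), \tag{14}$$

$$a=|b|^2+\varepsilon^m,\qquad c=1-b\cdot f^k-\varepsilon\operatorname{div}b .$$

Let $c_l(x)$ and $f_l(x)$ be the Taylor coefficients of $c$ and $f^k$ at $r=0$. By (2), $c_0\ge\delta/2$ for small $\varepsilon$. Define the layer width and the stretched variable by

$$\mu=\varepsilon a/c_0,\qquad z=r/\mu .$$

Since $a$ is not bounded below uniformly in $\varepsilon$, we use weighted classes. Let $\mathcal S^p$ and $\mathcal E^p$ consist of the families $A(x)$ and $w(x,z)$, $z\ge0$, such that

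$$|\partial_x^\alpha A|\le C_\alpha a^{p-|\alpha|/2},\qquad|\partial_x^\alpha\partial_z^\beta w|\le C_{\alpha\beta\kappa}\,a^{p-|\alpha|/2}e^{-\kappa z}$$

for all $\alpha,\beta$ and all $\kappa<1$. These classes decrease as $p$ increases, and orders add under multiplication. Smooth families belong to $\mathcal S^0$. Moreover,

$$b\in\mathcal S^{1/2},\qquad a^{\pm1}\in\mathcal S^{\pm1},\qquad\varepsilon^m\mathcal S^p\subset\mathcal S^{p+1},\qquad \varepsilon^m\mathcal E^p\subset\mathcal E^{p+1}.$$

Multiplication by $z$, or by a smooth family of functions of $(r,x)$, preserves $\mathcal E^p$. Since $\partial_r=\mu^{-1}\partial_z$ and $\nabla'=\nabla_x|_z-(\nabla\mu/\mu)z\partial_z$, we also have

$$\partial_r:\mathcal E^p\to\varepsilon^{-1}\mathcal E^{p-1},\qquad\nabla':\mathcal E^p\to\mathcal E^{p-1/2}. \tag{15}$$

Elements of $\bigcap_L\varepsilon^L\mathcal E^0$ or $\bigcap_L\varepsilon^L\mathcal S^0$ are negligible, because $a\ge\varepsilon^m$.

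**LEMMA 5.1** *For every smooth family $h(x)$ there is $w\in\varepsilon\mathcal E^1$ such that $L_kw\in\bigcap_L\varepsilon^L\mathcal E^0$, $w_r|_{r=0}=h$, and the following hold.*

*(i) If $h\in\varepsilon^q\mathcal S^p$, then $w+\mu he^{-z}\in\varepsilon^{q+2}\mathcal E^{p+1}$. The corresponding statement holds for sums of such classes.*

*(ii) The trace has an asymptotic expansion $w|_{r=0}\sim\varepsilon\mathcal Nh$ in $\mathcal S^1$, where $\mathcal N=\sum_{l\ge0}\varepsilon^l\mathcal N_l$. Each $\mathcal N_l$ is a differential operator whose coefficients are polynomials in $1/c_0$ and in $a,b,c_\nu,f_\nu$ ($\nu\ge0$) and their derivatives.*

The point of (ii) is that no negative power of $a$ occurs.

*Proof.* By (14) and (15),

$$(\mu/c_0)L_k=\partial_z^2+\partial_z+\varepsilon R,$$

where $R$ preserves every $\mathcal E^p$. For $F\in\mathcal E^p$ put

$$G(z)=-\int_z^\infty F(z')\,dz',\qquad (IF)(z)=e^{-z}G(0)+\int_0^ze^{z'-z}G(z')\,dz' .$$

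Then $IF\in\mathcal E^p$, $(\partial_z^2+\partial_z)IF=F$ and $\partial_zIF(0)=0$. Take an asymptotic sum

$$w\sim\sum_{l\ge0}(-\varepsilon IR)^l(-\mu he^{-z}),$$

cutting off only the terms with $l\ge1$. This gives every assertion except (ii).

To prove (ii), introduce the moments

$$y_\nu=-\varepsilon^{-\nu-1}\int_0^\infty r^\nu w_r\,dr\in\mathcal S^{\nu+1}\quad(\nu\ge0),\qquad y_{-1}=-h .$$

Thus $w|_{r=0}=\varepsilon y_0$. Multiply $L_kw$ by $r^\nu$, expand its coefficients in $r$, and integrate by parts. Modulo $\varepsilon^L\mathcal S^{\nu+1}$, we obtain

$$c_0y_\nu=\max(\nu,1)\,a\,y_{\nu-1}+2\varepsilon b\cdot\nabla y_\nu+\frac{\varepsilon^2\Delta y_{\nu+1}}{\nu+1}+\sum_{l=1}^{L}\varepsilon^l\Big(\frac{f_{l-1}\cdot\nabla y_{\nu+l}}{\nu+l}-c_ly_{\nu+l}\Big).$$

Eliminate the first term on the right successively for $\nu=0,1,\dots$. In the space $Y=\prod_{\nu\ge0}\mathcal S^{\nu+1}$, the system becomes

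$$y=y^0+\varepsilon Dy\pmod{\varepsilon^LY},\qquad y^0_\nu=-\nu!\,(a/c_0)^{\nu+1}h .$$

Each component of $Dy$ is a finite differential expression, polynomial in $\varepsilon$, with coefficients of the type stated in (ii). The operator $D$ preserves $Y$. Indeed, $b\cdot\nabla$ preserves each $\mathcal S^p$, both $\nabla$ and $\Delta$ map $\mathcal S^{\nu+2}$ into $\mathcal S^{\nu+1}$, and multiplication by $a$ raises the order by one. Substituting the equation into itself $L$ times proves (ii). ■

### 5.2. An approximate equilibrium

**PROPOSITION 5.1** *For small $\varepsilon$ there are a field $\theta^\varepsilon=\theta+O(\varepsilon)$ in $C_b^\infty$, with feedback $\tilde{\mathbf u}$, and a $C^1$, piecewise smooth function $\tilde V$ with $\tilde V(T,\cdot)=g$, such that:*

*(a) $|\tilde V-V|\le C\varepsilon$ and $|\nabla\tilde V|\le C$;*

*(b) the gaps of $\tilde V$ satisfy (4) relative to $\theta^\varepsilon$, with a positive constant independent of $\varepsilon$;*

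*(c) the residuals $F_i^0=\partial_t\tilde V_i+\varepsilon\Delta\tilde V_i+H_i(\nabla\tilde V_i,\tilde{\mathbf u})$ satisfy $|F_i^0|\le C$ and $\sup_x\int_0^T|F_i^0|\,dt\le C\varepsilon^m$.*

*Proof. Step 1: outer solutions and surfaces.* We construct smooth families $V^{k,\varepsilon}$ on $Q$, equal to $V^k$ at $\varepsilon=0$, for which $L_kV^{k,\varepsilon}+\ell^k$ is negligible. For $k=s$, solve the successive transport equations with terminal value $g$ and sum the series.

Suppose that $V^+=V^{k,\varepsilon}$ is known. Put $j=i(k)$ and $Z=V^--V^+$. We seek formal series $V^-$ and $\theta$ such that

$$L_{k-1}V^-+\ell^{k-1}=0\ \text{ in }Q,\qquad Z=\varepsilon\mathcal N(\partial_tZ),\quad\sigma_k[V_j^-]=0\ \text{ on }\{t=\theta(x)\}. \tag{16}$$

At order zero these equations are solved by $V^{k-1}$ and $\theta_k$. At order $l\ge1$, the first equation prescribes $X_{k-1}V^{(l)}$. The other two prescribe, on $\Sigma_k$, the quantities

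$$V_i^{(l)}+\theta^{(l)}\,\partial_t(V_i^{k-1}-V_i^k),\qquad\theta^{(l)}\,\partial_t\gamma_k^-+\nabla V_j^{(l)}\cdot(f^{k-1}-f^k).$$

By Lemma 5.1(ii), the prescribed values belong to $C_b^\infty$ and depend only on $V^+$ and on terms of lower order.

For $i=j$, the coefficient of $\theta^{(l)}$ in the first quantity vanishes by (10). So we can first solve a transport equation for $V_j^{(l)}$. Then (11) determines $\theta^{(l)}$ from the second quantity. Finally we solve the transport equations of the other players.

Sum the two series. By (11), a negligible change of $\theta$ makes the last equation in (16) exact. Call the results $V^{k-1,\varepsilon}$ and $\theta_k^\varepsilon$.

*Step 2: matching.* Apply Lemma 5.1 componentwise with $h=\partial_tZ|_{r=0}$. By (16), $(Z-w)|_{r=0}$ is negligible. Add this function, multiplied by $(1+z)e^{-z}$, to $w$. The conclusions of the lemma are preserved, and now

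$$w=Z,\qquad w_r=Z_r\qquad\text{at }r=0. \tag{17}$$

Fix a small $\rho>0$ and a cutoff $\chi(r)$ equal to $1$ for $r\le2\rho$ and to $0$ for $r\ge3\rho$. Define

$$\tilde V=V^{k,\varepsilon}+\chi(r)w\quad\text{for }\theta_k^\varepsilon\le t\le\theta^\varepsilon_{k+1},$$

with no layer term for $k=0$. By (17), $\tilde V$ is $C^1$. Assertion (a) follows from $w\in\varepsilon\mathcal E^1$ and (15).

The layer is negligible for $r\ge\rho$. Hence, up to negligible terms, the residual equals $-\varepsilon^{m+1}\partial_t^2\tilde V$. It is therefore bounded by

$$C\varepsilon^{m+1}+C\varepsilon^ma^{-1}e^{-z/2}.$$

Since $a\ge\varepsilon^m$ and $dt=\mu\,dz$, this proves (c).

*Step 3: gaps that do not vanish on the surface.* By Lemma 5.1(i), $\nabla w=-bhe^{-z}+O(\varepsilon)$. Also $\nabla Z=-bh+O(\varepsilon+r)$ and $re^{-z}=O(\varepsilon)$. Thus, for $0\le r\le\rho$,

$$\nabla\tilde V=(1-e^{-z})\nabla V^++e^{-z}\nabla V^-+O(\varepsilon). \tag{18}$$

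A player $i\ne j$ uses the same vertex on both sides. For small $\rho$, the gaps of this player are uniformly positive for both $V_i^+$ and $V_i^-$. Gaps are affine in the gradient, so they remain uniformly positive for $\tilde V_i$.

For player $j$, relations (10) and (18) give $\nabla\tilde V_j=\nabla V_j^++O(\varepsilon)$. This settles every gap in the layer except $\sigma_k[\tilde V_j]$.

*Step 4: the switching function in the layer.* In this step $w,Z,h$ denote the components of player $j$. Up to negligible terms, $L_kZ=-\sigma_k[V_j^-]$, which vanishes at $r=0$. By (14) and (17), the function $(w-Z)_{rr}|_{r=0}$ is therefore negligible.

Put $A=Z_{rr}|_{r=0}$ and $w'=w+\mu he^{-z}$. Up to a negligible term, we have shown that

$$h=-\mu A+\mu w'_{rr}|_{r=0}. \tag{19}$$

Suppose that $h\in\varepsilon\mathcal S^1+\varepsilon^q\mathcal S^0$, as is true for $q=0$. By Lemma 5.1(i), the last term of (19) belongs to $\varepsilon^2\mathcal S^1+\varepsilon^{q+1}\mathcal S^0$. So the supposition also holds for $q+1$. At $q=m+1$ it gives $h\in\varepsilon\mathcal S^1$. Using (19) and the lemma once more, we find

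$$w-\mu^2Ae^{-z}\in\varepsilon^3\mathcal E^2 .$$

By (15), $\partial_t\nabla w=-bAe^{-z}+O(\varepsilon)$, while $\partial_t\nabla Z=-bA+O(\varepsilon+r)$. Hence, for player $j$, formula (18) also holds with $\partial_t\nabla$ in place of $\nabla$. By (11),

$$\partial_t\sigma_k[\tilde V_j]=(1-e^{-z})\,\partial_t\sigma_k[V_j^+]+e^{-z}\,\partial_t\sigma_k[V_j^-]+O(\varepsilon)\ge\delta/4$$

for $0\le r\le\rho$, when $\rho$ and $\varepsilon$ are small. The same lower bound holds for $-\rho\le r\le0$, where there is no layer.

By (16) and (17), $\sigma_k[\tilde V_j]=0$ at $r=0$. This gives the required linear growth on both sides of the surface. Outside the strips $|r|\le\rho$, assertion (b) follows from (4) by continuity. ■

### 5.3. A linear estimate

Put $\tilde L=\partial_t+f(\cdot,\tilde{\mathbf u})\cdot\nabla+\varepsilon\Delta$. We use the standard theory of parabolic equations with bounded measurable drift (Ladyzhenskaya, Solonnikov, Ural'tseva, 1968; Krylov, 1980).

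For bounded $F$, the problem $\tilde LW=F$, $W(T,\cdot)=0$, has a unique bounded solution in $\bigcap_{p<\infty}W^{1,2}_{p,\rm loc}$. The maximum principle holds in this class. For fixed $\varepsilon$, the gradient $\nabla W$ is bounded and uniformly continuous.

Extend $W$ and $F$ by zero for $t>T$. Rescaling $t$ and $x$ by $\varepsilon$ in the interior estimate gives

$$|\nabla W(t,x)|\le C\sup_{[t,t+\varepsilon]\times B_\varepsilon(x)}\big(\varepsilon^{-1}|W|+|F|\big). \tag{20}$$

**LEMMA 5.2** *On every strip $[t_*,T]\times\mathbb R^n$, with $C$ independent of $t_*$ and of $\varepsilon\le1$,*

$$\sup(|W|+|\nabla W|)\le C\varepsilon^{-3/2}\|F\|_*,\qquad\|F\|_*^2:=\sup|F|\cdot\sup_x\int_{t_*}^T|F|\,dt .$$

*Proof.* Normalize $\sup|F|=1$ and put $\eta=\|F\|_*^2\le T$. Let $W^0$ solve the same problem without drift, and let $K(\tau,y)$ be the heat kernel of $\varepsilon\Delta$.

For time lags $\tau\le\eta$, use $\int(K+|\nabla K|)\,dy\le C(\varepsilon\tau)^{-1/2}$. For $\eta\le\tau\le T$, use

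$$K+|\nabla K|\le C(|y|+\sqrt{\varepsilon\eta})^{-n-1}$$

and integrate first in time. Each range contributes at most $C(\eta/\varepsilon)^{1/2}$ to $|W^0|+|\nabla W^0|$.

The difference satisfies $\tilde L(W-W^0)=-f(\cdot,\tilde{\mathbf u})\cdot\nabla W^0$. The maximum principle and (20) complete the proof. ■

### 5.4. Proof of Theorem 3.5

Let $(V^\varepsilon,\mathbf u^\varepsilon)$ be any solution of (6), and put $W=V^\varepsilon-\tilde V$. Then $W(T,\cdot)=0$ and

$$\tilde LW_i=F_i-F_i^0,\qquad F_i=H_i(\nabla V_i^\varepsilon,\tilde{\mathbf u})-H_i(\nabla V_i^\varepsilon,\mathbf u^\varepsilon).$$

From now on write $r_k=t-\theta_k^\varepsilon(x)$. Take $\rho$ so small that $\theta^\varepsilon_{k+1}-\theta^\varepsilon_k\ge6\rho$, and that $\tilde Lr_k\ge\delta/2$ for $0<r_k\le3\rho$.

We work on a strip $t\ge t_*$ on which

$$\sup|\nabla W|\le\varepsilon^4, \tag{21}$$

and show that this bound improves. Define

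$$\eta_k=\sup\{|\nabla W_{i(k)}|:\ t\ge t_*,\ |r_k|\le\rho\}.$$

*Step 1: the sources lie in thin strips.* By Proposition 5.1(b), the gaps of $V_i^\varepsilon$ are at least $\delta'd^k_{i,v}-C|\nabla W_i|$ for a fixed $\delta'>0$. Together with (21), this shows that $\mathbf u^\varepsilon=\tilde{\mathbf u}$ a.e. outside the strips

$$S_k=\{|r_k|\le C\eta_k\}.$$

Inside $S_k$, only the component of player $j=i(k)$ can differ.

In $S_k$ we have $|F_i|\le C$ for every $i$. For player $j$, the control $\mathbf u_j^\varepsilon$ minimizes $H_j(\nabla V_j^\varepsilon,\cdot)$, while $\tilde{\mathbf u}_j$ minimizes $H_j(\nabla\tilde V_j,\cdot)$. Hence $0\le F_j\le C\eta_k$ in $S_k$. Therefore

$$\|F_i1_{S_k}\|_*\le C\eta_k^{1/2},\qquad\|F_{i(k)}1_{S_k}\|_*\le C\eta_k^{3/2},\qquad\|F_i^0\|_*\le C\varepsilon^{m/2}. \tag{22}$$

Decompose $W_i=\sum_{l=0}^sW_{i,l}$, where all terms vanish at $t=T$, $\tilde LW_{i,0}=-F_i^0$, and $\tilde LW_{i,l}=F_i1_{S_l}$ for $l\ge1$.

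*Step 2: earlier switchings have exponentially small influence.* For $l\ge1$, the function $W_{i,l}$ is bounded uniformly in $\varepsilon$ and solves the homogeneous equation in $\{r_l>\rho\}$. In that region consider

$$\zeta=\chi(r_l)\exp(-\kappa(r_l-\rho)/\varepsilon),$$

where $\kappa>0$ is fixed and $\kappa|\nabla\theta_l^\varepsilon|^2\le\delta/2$. The operator $\tilde L$ applied to the exponential factor is nonpositive for $\rho<r_l\le3\rho$. Hence $\tilde L\zeta\le Ce^{-\kappa\rho/\varepsilon}$. The maximum principle gives

$$|W_{i,l}|\le C\zeta+C'(T-t)e^{-\kappa\rho/\varepsilon}\quad\text{for }r_l\ge\rho .$$

By (20), $\nabla W_{i,l}$ is exponentially small for $r_l\ge4\rho$. This region contains the strips $|r_k|\le\rho$ for all $k>l$.

*Step 3: the triangular estimate.* Lemma 5.2, (22) and Step 2 yield

$$\eta_k\le C\varepsilon^{-3/2}\Big(\varepsilon^{m/2}+\eta_k^{3/2}+\sum_{l>k}\eta_l^{1/2}\Big),$$

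$$\sup(|W|+|\nabla W|)\le C\varepsilon^{-3/2}\Big(\varepsilon^{m/2}+\sum_{l=1}^s\eta_l^{1/2}\Big).$$

By (21), $C\varepsilon^{-3/2}\eta_k^{1/2}\le C\varepsilon^{1/2}$. For small $\varepsilon$, the term $\eta_k^{3/2}$ is therefore absorbed on the left.

Put $\pi_{s+1}=m$ and $\pi_k=(\pi_{k+1}-3)/2$. Descending induction gives $\eta_k\le C\varepsilon^{\pi_k}$, and then

$$\sup_{t\ge t_*}(|W|+|\nabla W|)\le C\varepsilon^{\pi_0},\qquad\pi_0=2^{-s-1}(m+3)-3. \tag{23}$$

The constant depends neither on $t_*$ nor on the chosen equilibrium.

Given $M$, choose $m$ so that $\pi_0\ge\max(M,5)$. For small $\varepsilon$, estimate (23) is strictly stronger than (21). The function $t_*\mapsto\sup_{t\ge t_*}|\nabla W|$ is continuous and vanishes at $t_*=T$. Hence (21) and (23) hold down to $t_*=0$.

Thus every Markov equilibrium satisfies $|V^\varepsilon-\tilde V|\le C_M\varepsilon^M$, and $\mathbf u^\varepsilon=\tilde{\mathbf u}$ a.e. outside the strips $|r_k|\le C_M\varepsilon^M$. Together with Proposition 5.1(a) and $\theta^\varepsilon=\theta+O(\varepsilon)$, this proves all assertions of Theorem 3.5. ■
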